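# EXACT MINIMAX RISK OF SPARSE ADDITIVE MODELS WITH INDEPENDENT SCORES: SELECTION FOLLOWED BY SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax risk of sparse additive regression, including its constant. The $d$ covariates are independent and uniform, as are the scaled principal component scores of a Gaussian process. The errors are Gaussian, and at most $s$ components, each in a Sobolev ellipsoid of order $\rho>1/2$, are nonzero. The result holds whenever the minimax rate is polynomially small in the sample size $n$. The risk per component is the maximum of Pinsker's risk and an explicit detection term. Hence, not knowing the relevant components costs nothing, to first order, until $\log d$ reaches a critical multiple of $n^{1/(2\rho+1)}$. A polynomial-time estimator that first selects and then smooths attains this risk without knowing the sparsity, smoothness, radius, or noise level. In the white noise version of the model, with $d\ge 2s$ and $\log d$ below the critical value, no finite-dimensional least squares estimator with a deterministic convex penalty attains it. For $\rho\ge1$ and a fixed number of scores of a fully observed Gaussian predictor with distinct leading eigenvalues, estimating the scores does not change the constant.

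**Key words and phrases:** Adaptive estimation, component selection, convex penalty, functional additive model, phase transition, Pinsker constant.

## 1. Introduction

Additive models allow a response to depend nonlinearly on many covariates at the statistical price of univariate smoothing. In functional data analysis, the covariates are typically the functional principal component (FPC) scores of a predictor curve (Müller and Yao (2008)). Often only a few scores matter, so a fitting procedure must both find the nonzero components and smooth them.

There are two ways to organize this work. Zhu, Yao and Zhang (2014) carry out both tasks with one convex penalty, the COSSO of Lin and Zhang (2006). Sang, Wang and Cao (2020) select with an adaptive group LASSO, and then smooth the retained components. They prove selection consistency and a convergence rate for the selection stage, with a fixed number of scores, and support the smoothing stage by simulation. Their work raises a basic question: how accurately can a sparse additive model be estimated, and does the best accuracy require the two tasks to be separated?

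Rates of convergence cannot answer this question. With $s$ components of smoothness $\rho$ among $d$ candidates, the minimax rate is
$$
s\left\{n^{-2\rho/(2\rho+1)}+\frac{\log(d/s)}{n}\right\} \tag{1.1}
$$
(Raskutti, Wainwright and Yu (2012)), and convex penalties attain it under suitable conditions. Related rate results include those of Meier, van de Geer and Bühlmann (2009), Koltchinskii and Yuan (2010), Dalalyan, Ingster and Tsybakov (2014), and Tan and Zhang (2019). Ferrere, Gamboa and Loubes (2026) give rates for nonsparse models under unknown dependent designs.

Exact constants are known for each task on its own. Pinsker (1980) found the constant for smoothing, and Efromovich and Pinsker (1984) attained it adaptively. Horowitz, Klemelä and Mammen (2006) and Wahl (2014) studied when a given additive component can be estimated as well as if the others were known. For sparse vectors, the risk per nonzero coefficient is $2\sigma^2\log(d/s)/n$ (Donoho et al. (1992); Su and Candès (2016)). Detection of sparse additive signals was studied by Ingster and Lepski (2003) and Gayraud and Ingster (2012). Ingster and Stepanova (2014) and Butucea and Stepanova (2017) found sharp selection boundaries in white noise when $\log d=o(n^{1/(2\rho+1)})$. To our knowledge, the exact estimation risk for the combined problem has not been determined.

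We make three contributions, all for independent uniform covariates, Gaussian errors, Sobolev ellipsoids with $\rho>1/2$, and a polynomially small rate (1.1). First, we find the exact minimax risk. Although (1.1) is written as a sum, the exact risk is a maximum of two terms, and it has a sharp phase transition. Second, we attain this risk by selection followed by smoothing, adaptively and in polynomial time. For a fixed number of Gaussian FPC scores and $\rho\ge1$, the scores may be estimated. Third, in the white noise model below the transition, and with $d\ge2s$, we show that convex penalized least squares loses a constant factor. This remains true when a symmetric penalty is tuned from the data over a grid of subexponential size.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 evaluates the constants in an example. Section 5 concludes. All proofs are in the Supplementary Material, which follows Section 5.

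## 2. Model and Estimation Method

### 2.1. Sparse additive model

Consider independent observations from
$$
Y_i=a+\sum_{j=1}^d f_j(\zeta_{ij})+\epsilon_i,\qquad i=1,\ldots,n, \tag{2.1}
$$
where $\zeta_i=(\zeta_{i1},\ldots,\zeta_{id})\in[0,1]^d$. In the sparse functional additive model, $\zeta_{ij}=\Phi(\xi_{ij}/\sqrt{\lambda_j})$. Here, $\xi_{ij}$ is the $j$th FPC score of a curve $X_i$, $\lambda_j$ is its variance, and $\Phi$ is the standard normal distribution function. For a Gaussian curve, the $\zeta_{ij}$ are independent and uniform. We treat them as observed until Theorem 4.

Let $\psi_k(t)=\sqrt2\cos(\pi kt)$, for $k\ge1$, and write $f_j=\sum_k\theta_{jk}\psi_k$. Let $S=\{j:f_j\ne0\}$. The class $\mathcal F=\mathcal F(d,s,\rho,Q)$ consists of the regression functions with $a\in\mathbb R$,
$$
|S|\le s,\qquad\text{and}\qquad \sum_{k\ge1}(\pi k)^{2\rho}\theta_{jk}^2\le Q\quad\text{for all }j. \tag{2.2}
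$$
For $\rho=1$, the last condition says that $\int_0^1(f_j')^2\le Q$. The symbol $\|\cdot\|$ denotes the $L^2$, Euclidean, or operator norm. The loss is
$$
L(\hat f,f)=\sum_{j=1}^d\|\hat f_j-f_j\|^2 .
$$

Let $\sigma^2$ be the error variance, and put $\nu^2=\sigma^2/n$. We also consider the white noise version of (2.1),
$$
y_{jk}=\theta_{jk}+\nu z_{jk},\qquad j\le d,\ k\ge1, \tag{2.3}
$$
where $\nu$ is known and the $z_{jk}$ are independent standard normal variables.

### 2.2. Initial fit

Put $\eta=1/\log n$ and $\ell=\log d+\log^3n$. Divide the positive integers into consecutive blocks. The block that begins at $k+1$ has length $\max(\lceil\log^8n\rceil,\lfloor\eta k\rfloor)$. Retain the blocks contained in $[1,n/(\ell\log^{30}n)]$, and let $N$ be the last retained index. There are $O(\log^2n)$ retained blocks. A subscript $B$ denotes restriction to the block $B$. The powers of $\log n$ are chosen to simplify the proofs, and the construction is intended for large $n$.

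Set aside $\lceil\log n\rceil+1$ batches of $\lceil n/\log^3n\rceil$ observations. The other $n_1=n\{1-o(1)\}$ observations form the main batch. Given a fit $\tilde f=\tilde a+\sum_j\sum_{k\le N}\tilde\theta_{jk}\psi_k$ and a batch $I$ of size $n'$, define
$$
y_{jk}=\tilde\theta_{jk}+\frac1{n'}\sum_{i\in I}\psi_k(\zeta_{ij})\{Y_i-\tilde f(\zeta_i)\},
\qquad
\hat V=\frac1{n'}\sum_{i\in I}\{Y_i-\tilde f(\zeta_i)\}^2. \tag{2.4}
$$

Let $\tilde a$ be the mean response in the first small batch, and start from $\tilde\theta=0$. On each remaining small batch, in turn, do the following.

1. Compute (2.4).
2. Set $\tilde\theta_{jB}=y_{jB}$ if $n'\|y_{jB}\|^2>\hat V(|B|+\ell)\log^4n$, and $\tilde\theta_{jB}=0$ otherwise.
3. Project each $\tilde\theta_j$ onto the $\ell_1$ ball of radius $\log n$ in $\mathbb R^N$.

Finally, compute (2.4) on the main batch, and set $\hat\nu^2=(1+\eta)\hat V/n_1$. In model (2.3), omit this subsection's fit, use the observed $y_{jk}$, and set $\hat\nu^2=(1+\eta)\nu^2$. The idea of correcting a sparse additive fit before smoothing it again appears in Gregory, Mammen and Wahl (2021).

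### 2.3. Component selection

Let
$$
h(v)=\tfrac12\{v-\log(1+v)\},\qquad v\ge0,
$$
which is the Kullback–Leibler divergence of $N(0,1+v)$ from $N(0,1)$. Estimate the signal-to-noise ratio in each block, and add up the corresponding divergences:
$$
\hat v_{jB}=\left(\frac{\|y_{jB}\|^2}{|B|\hat\nu^2}-1\right)_+,
\qquad
T_j=\sum_B|B|\,h(\hat v_{jB}).
$$
The selected set is $\hat S=\{j:T_j>(1+\eta)\ell\}$.

### 2.4. Smoothing the selected components

Set $\hat f_j=0$ for $j\notin\hat S$. For $j\in\hat S$, set $\hat f_j=\sum_{k\le N}\hat\theta_{jk}\psi_k$, where
$$
\hat\theta_{jB}=\frac{\hat v_{jB}}{1+\hat v_{jB}}\,y_{jB}. \tag{2.5}
$$
This is a blockwise Stein rule of the kind studied by Efromovich and Pinsker (1984) and Cavalier and Tsybakov (2001). As a safeguard, replace all $\hat f_j$ by zero if $\sum_j\|\hat f_j\|^2>n^2$. In model (2.1), the whole procedure takes $O(dn^2)$ arithmetic operations and uses none of $s,\rho,Q,\sigma$.

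## 3. Theoretical Properties

Define an effective dimension, a unit of risk, and a measure of the difficulty of selection:
$$
m=\left(\frac{nQ}{\pi^{2\rho}\sigma^2}\right)^{1/(2\rho+1)},\qquad
r_n=\frac{\sigma^2m}{n},\qquad
x_n=\frac{\log d}{m}.
$$
Thus, $r_n$ is of order $n^{-2\rho/(2\rho+1)}$. Both $s$ and $d$ may depend on $n$.

**Assumption A**

(A1) The $\zeta_{ij}$ are independent and uniform on $[0,1]$.

(A2) The $\epsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the covariates.

**Assumption B**

(B1) The constants $\rho>1/2$, $Q>0$, and $\sigma>0$ are fixed.

(B2) We have $1\le s\le d$, and $s(m+\log d)\le n^{1-\delta}$ for some fixed $\delta>0$.

Assumption (B2) says that the rate (1.1) is polynomially small.

The constants are the values of two extremal problems. Let $\mathcal W$ be the set of measurable functions $v\ge0$ on $(0,\infty)$ with $\int u^{2\rho}v(u)\,du\le1$. Define
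$$
P=\sup_{v\in\mathcal W}\int\frac{v}{1+v},
\qquad
D(x)=\sup\left\{\int v:\ v\in\mathcal W,\ \int h(v)\le x\right\}. \tag{3.1}
$$
The first problem is Pinsker's. If $h(v)$ is replaced by its quadratic approximation $v^2/4$, the second becomes the extremal problem of minimax testing (Ermakov (1990)). That approximation is inadequate when $\log d$ is of order $m$ or larger.

**Proposition 1.** *Let $\rho>1/2$.*

*(i) $P=(2\rho+1)^{1/(2\rho+1)}\{\rho/(\rho+1)\}^{2\rho/(2\rho+1)}$.*

*(ii) For $0<b<1$, let*
$$
w_b(u)=\frac{b(1-u^{2\rho})_+}{1-b(1-u^{2\rho})_+},\qquad
t_b=\left(\int u^{2\rho}w_b\right)^{-1/(2\rho+1)},\qquad
x(b)=t_b\int h(w_b).
$$
*Then $x(b)$ takes every value in $(0,\infty)$, and $D\{x(b)\}=t_b\int w_b$.*

*(iii) The function $D$ is continuous, concave, and strictly increasing, with $D(0)=0$ and $D(x)=2x+O(1)$ as $x\to\infty$. In particular, there is a unique $x^*>0$ with $D(x^*)=P$.*

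Our main result is the following.

**Theorem 1.** *Suppose that Assumptions* A *and* B *hold, and let*
$$
R_n=s\,r_n\max\{P,\ D(x_n)\}.
$$
*Then*
$$
\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm E\,L(\hat f,f)=\{1+o(1)\}R_n .
$$
*Moreover, $\inf_{\hat f}\sup_{f\in\mathcal F}\Pr\{L(\hat f,f)\ge(1-c)R_n\}\to1$ for every $c>0$. Under Assumption* B*, both statements also hold in model (2.3).*

Theorem 2 shows that the estimator of Section 2 attains this risk. It also explains the maximum: each component is either smoothed or missed, and so incurs only one of the two costs.

**Theorem 2.** *Under the assumptions of Theorem 1, in either model, there is a sequence $\kappa_n\to0$ with the following property. For all large $n$ and every $f\in\mathcal F$, with probability at least $1-\exp(-\log^2n)$, the estimator of Section 2 satisfies:*

*(i) $\hat S\subset S$;*

*(ii) $\|\hat f_j-f_j\|^2\le r_n\{P+\kappa_n(1+x_n)\}$ for every $j\in\hat S$;*

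*(iii) $\|f_j\|^2\le r_n\{D(x_n)+\kappa_n(1+x_n)\}$ for every $j\notin\hat S$.*

*Furthermore, $\sup_{f\in\mathcal F}\mathrm E\,L(\hat f,f)\le\{1+o(1)\}R_n$.*

**Corollary 1.** *Suppose that Assumptions* A *and* B *hold.*

*(i) The ratio of the minimax risk to the minimax risk with $S$ known tends to one if and only if $\limsup x_n\le x^*$.*

*(ii) If $x_n\to\infty$, the minimax risk is $\{2+o(1)\}\sigma^2s(\log d)/n$.*

*(iii) Suppose that $\liminf x_n>0$, and fix $\beta>0$. Let $\mathcal F_\beta$ consist of the $f\in\mathcal F$ with $|S|=s$ and $\min_{j\in S}\|f_j\|^2\ge\beta r_nD(x_n)$. If $\beta>1$, then $\inf_{\mathcal F_\beta}\Pr(\hat S=S)\to1$. If $\beta<1$, this infimum tends to zero for every selection rule.*

We next ask whether one convex penalty can do both tasks. In model (2.3), call $\hat\theta$ a *convex estimator* if
$$
\hat\theta=\arg\min_{b\in\mathcal V}\left\{\tfrac12\|b\|^2-\langle y,b\rangle+\mathrm{pen}(b)\right\}. \tag{3.2}
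$$
Here, $\mathcal V$ is a finite-dimensional space of square summable arrays, of any dimension, and $\mathrm{pen}$ is a proper closed convex function. Both are deterministic, but they may depend on $n,d,s,\rho,Q,\sigma$. Call the estimator *symmetric* if both are invariant under permutations of the $d$ components. The group LASSO, the COSSO, and sums of sparsity and smoothness norms are symmetric when computed in a common finite basis. The adaptive group LASSO, whose weights depend on the data, is not of this form.

**Theorem 3.** *Consider model (2.3) under Assumption* B*, with $d\ge2s$. Let $\hat f$ be either a convex estimator, or any data-dependent choice from a deterministic family of $\exp\{o(sm)\}$ symmetric convex estimators. There is a constant $\gamma>0$, depending only on $\rho$, such that*
$$
\sup_{f\in\mathcal F}\Pr\{L(\hat f,f)\ge(1+\gamma)s\,r_nP\}\to1 .
$$
*Hence, if $\limsup x_n\le x^*$, the maximal risk of $\hat f$ is at least $1+\gamma+o(1)$ times the minimax risk.*

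When $S$ is known, Pinsker's linear estimator is convex and asymptotically minimax. The loss in Theorem 3 therefore comes from combining the two tasks, and it occurs even for $s=1$ and $d=2$. Celentano and Montanari (2022) proved a barrier for convex penalties in a different setting, namely linear regression with dimension proportional to $n$.

Finally, we return to estimated FPC scores. Use $\lfloor n/\log n\rfloor$ curves to estimate the mean function $\mu$, the eigenvalues $\lambda_j$, and the eigenfunctions $\phi_j$ by their sample versions. As usual, the sign of $\phi_j$ is chosen so that $\langle\hat\phi_j,\phi_j\rangle\ge0$. A change of sign replaces $f_j(t)$ by $f_j(1-t)$, which leaves $\mathcal F$ unchanged. Apply Section 2 to the remaining observations, with
$$
\hat\zeta_{ij}=\Phi\big(\hat\lambda_j^{-1/2}\langle X_i-\hat\mu,\hat\phi_j\rangle\big).
$$

**Assumption C**

(C1) The $X_i$ are fully observed independent copies of a fixed Gaussian element of $L^2$, independent of the errors.

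(C2) The number $d$ is fixed, $\lambda_1>\cdots>\lambda_d>\lambda_{d+1}$, and $\rho\ge1$.

**Theorem 4.** *Suppose that Assumptions* (A2), B, *and* C *hold, and fix $c>0$. With probability tending to one, uniformly over $f\in\mathcal F$, the estimator based on the $\hat\zeta_{ij}$ satisfies*
$$
L(\hat f,f)\le(1+c)s\,r_nP
\qquad\text{and}\qquad
\{j:\|f_j\|^2\ge cr_n\}\subset\hat S\subset S .
$$
*For every estimator, even one that knows the law of $X$, we have $\sup_{\mathcal F}\Pr\{L(\hat f,f)\ge(1-c)sr_nP\}\to1$.*

## 4. An Explicit Example

For $\rho=1$, we have $P=(3/4)^{1/3}$, and the integrals in Proposition 1 are elementary. Put $\alpha^2=b/(1-b)$ and $A=\alpha^{-1}\arctan\alpha$. Then
$$
\int w_b=(1+\alpha^2)A-1,\qquad
\int u^2w_b=(1+\alpha^{-2})(1-A)-\tfrac13,\qquad
\int\log(1+w_b)=2(1-A).
$$
The transition occurs at $x^*\approx0.08$. Table 1 compares the exact constant with $P+2x$, which is what one obtains by adding the classical constants for smoothing and sparsity. This sum is too large near the transition and too small well above it.

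**Table 1.** Constants for $\rho=1$, rounded from the formulas above.

| $\alpha$ | 0.5 | 0.78 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| $x$ | 0.02 | 0.08 | 0.15 | 0.72 | 3.13 |
| $D(x)$ | 0.51 | 0.91 | 1.25 | 2.91 | 8.19 |
| $\max\{P,D(x)\}$ | 0.91 | 0.91 | 1.25 | 2.91 | 8.19 |
| $P+2x$ | 0.95 | 1.07 | 1.22 | 2.35 | 7.17 |

## 5. Conclusion

Under Assumptions A and B, the minimax risk per component is the larger of two quantities: the error of smoothing a component that is known to be present, and the squared norm of the largest component that cannot be found. Selection followed by smoothing attains this risk. In white noise, below the transition and with $d\ge2s$, a single convex penalty does not. These results give a decision-theoretic reason for the order of operations used by Sang, Wang and Cao (2020), although our selector and smoother differ from theirs.

The theory is asymptotic, and its logarithmic tuning constants are not practical recommendations. It relies on independent covariates and Gaussian errors, which the rate results of Sang, Wang and Cao (2020) do not require. We have not determined the exact risk for dependent covariates or for a growing number of estimated scores, nor the best constant attainable by convex estimators.

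## Supplementary Material

Throughout, $n$ is large, and constants $C$ may depend on $\rho,Q,\sigma,\delta$. Note that $m^{2\rho+1}\asymp n$, that every fixed power of $\log n$ is $o(m)$, and that (2.2) reads
$$
\sum_kk^{2\rho}\theta_{jk}^2\le\nu^2m^{2\rho+1}. \tag{S.1}
$$
Since $\rho>1/2$, we have $\sum_k|\theta_{jk}|\le C$. Since $N\asymp n/(\ell\log^{30}n)$ and $\ell/n\le2n^{-\delta}$, we also have
$$
\sum_{k>N}\theta_{jk}^2\le CN^{-2\rho}=o(\ell/n). \tag{S.2}
$$

An event is *negligible* if its probability is at most $n^C\exp(-2\log^2n)$, uniformly over $\mathcal F$. Besides the scalar Hoeffding and Bernstein inequalities, we use the following standard results.

**(T1)** If $F$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\mathrm{Var}(F)\le1$ and $\Pr(|F-\mathrm EF|>t)\le2e^{-t^2/2}$ (Boucheron, Lugosi and Massart (2013)).

**(T2)** If $W_i$ are independent centered random vectors with $\|W_i\|\le M$, then, with probability at least $1-e^{-t}$,
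$$
\Big\|\sum W_i\Big\|\le C\Big\{\Big(\sum\mathrm E\|W_i\|^2\Big)^{1/2}+\Big(t\,\Big\|\sum\mathrm EW_iW_i^T\Big\|\Big)^{1/2}+tM\Big\}.
$$
This follows from Talagrand's inequality in the form of Klein and Rio (2005).

**(T3)** If $W_1,\ldots,W_{n'}\in\mathbb R^q$ are independent, $\mathrm EW_iW_i^T=I$, and $\|W_i\|^2\le2q$, then, for $qt\le n'$, we have $\|n'^{-1}\sum W_iW_i^T-I\|\le C(qt/n')^{1/2}$ with probability at least $1-2qe^{-t}$ (Tropp (2012)).

**(T4)** A centered Gaussian measure gives no ball more mass than the centered ball of the same radius (Anderson (1955)).

### S1. Proof of Proposition 1

(i) Let $v_P(u)=\{(t_P/u)^\rho-1\}_+$, where $t_P^{2\rho+1}=(\rho+1)(2\rho+1)/\rho$. Then $\int u^{2\rho}v_P=1$. For $v\in\mathcal W$, concavity gives
$$
\int\frac v{1+v}-\int\frac{v_P}{1+v_P}
\le\int\min\{(u/t_P)^{2\rho},1\}(v-v_P)
\le t_P^{-2\rho}\int u^{2\rho}(v-v_P)\le0 .
$$
Thus, $P=\int v_P/(1+v_P)=t_P\rho/(\rho+1)$.

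(ii) Let $v_b(u)=w_b(u/t_b)$. Then $\int u^{2\rho}v_b=1$, $\int h(v_b)=x(b)$, and $2h'(v_b)=b\{1-(u/t_b)^{2\rho}\}_+$. Any $v\in\mathcal W$ with $\int h(v)<\infty$ is integrable, because $v\le4h(v)+1$. Convexity of $h$ gives
$$
2\int\{h(v)-h(v_b)\}\ge b\int\{1-(u/t_b)^{2\rho}\}(v-v_b)\ge b\int(v-v_b).
$$
Hence, $v_b$ attains $D\{x(b)\}$.

As $b\to0$, we have $t_b\asymp b^{-1/(2\rho+1)}$, so both $x(b)$ and $\int v_b$ tend to zero. As $b\to1$, $w_b$ increases to $(u^{-2\rho}-1)_+$. Then $t_b$ has a positive limit, $\int\log(1+w_b)\to2\rho$, and $\int w_b\to\infty$. The continuous function $x(b)$ therefore takes every positive value.

(iii) The last limits also show that $D(x)=2x+O(1)$ as $x\to\infty$. The function $D$ is nondecreasing, and it is concave because the constraints are jointly convex in $(v,x)$. Being unbounded, it is strictly increasing. Continuity at zero follows from the limit $b\to0$. ∎

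### S2. Reduction to a sequence model

**Lemma 1.** *Let $\tilde f$ be a fixed fit with $\tilde\theta_j=0$ for $j\notin S$, and $\sum_k|\tilde\theta_{jk}|\le\log n$ for all $j$. Let $\Delta=a+\sum_jf_j-\tilde f$ and $V=\sigma^2+\|\Delta\|^2$. Compute (2.4) on a batch of size $n'\in[n/\log^3n,\,n]$. Then*
$$
\sqrt{n'}\,(y_{jk}-\theta_{jk})=\sigma z_{jk}+e_{jk},\qquad k\le N,
$$
*where each $z_j$ has the law $N(0,I_N)$. Outside a negligible event, $|\hat V/V-1|\le\eta^{10}$ and, for all $j$ and $B$,*
$$
\|e_{jB}\|\le C\big(\|\Delta\|\log n+\eta^{10}\big)\big(|B|+\ell\,1\{j\notin S\}\big)^{1/2}. \tag{S.3}
$$

The vectors $z_j$ need not be independent of one another.

*Proof.* Let $\Psi_j=(\psi_k(\zeta_{ij}))_{i\in I,k\le N}$ and $G_j=\Psi_j^T\Psi_j/n'$. By (T3) with $t=\ell$, we have $\max_j\|G_j-I\|\le C\eta^{13}$ outside a negligible event.

Write $\Psi_j^T\epsilon/\sqrt{n'}=\sigma G_j^{1/2}z_j$, with $z_j$ standard normal given the covariates. By (A1), $\mathrm E\{\psi_k(\zeta_{ij})\Delta(\zeta_i)\}=\theta_{jk}-\tilde\theta_{jk}$. Hence, $e_j=\sigma(G_j^{1/2}-I)z_j+e_j'$, where
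$$
e'_{jk}=\frac1{\sqrt{n'}}\sum_{i\in I}\big[\psi_k(\zeta_{ij})\Delta(\zeta_i)-\mathrm E\{\psi_k(\zeta_{ij})\Delta(\zeta_i)\}\big].
$$
Given the covariates, the first term is Gaussian with covariance of norm at most $C\eta^{26}$. Apply (T1) with $t^2=2\ell$ for $j\notin S$, and with $t^2=4\log^2n\le|B|$ for $j\in S$. This shows that the first term satisfies (S.3).

The variable $\Delta(\zeta_i)$ is a constant, of size at most $\|\Delta\|$, plus independent centered terms bounded by $3\log n$. By Bernstein's inequality,
$$
|\Delta(\zeta_i)|+|\epsilon_i|\le H:=C(1+\|\Delta\|)\log^3n,
$$
except with probability $\exp(-4\log^2n)$. We may therefore truncate these variables at $H$. By the Cauchy–Schwarz inequality, the resulting changes in the means are smaller than the bounds below.

Hoeffding's inequality for the truncated squares gives, outside a negligible event,
$$
|\hat V-V|+\Big|\frac1{n'}\sum_{i\in I}\Delta(\zeta_i)^2-\|\Delta\|^2\Big|\le \frac{CH^2\log n}{\sqrt{n'}}\le\eta^{20}V. \tag{S.4}
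$$

For $j\in S$, Bernstein's inequality and a union bound over $sN\le n^2$ coordinates give
$$
|e'_{jk}|\le C\left(\|\Delta\|\log n+\frac{H\log^2n}{\sqrt{n'}}\right)\le C(\|\Delta\|\log n+\eta^{10}).
$$

For $j\notin S$, condition on the covariates indexed by $S$. This fixes the $\Delta(\zeta_i)$ and leaves the $\zeta_{ij}$ independent and uniform. Apply (T2) with $t=\ell$ to the vectors $\Delta(\zeta_i)(\psi_k(\zeta_{ij}))_{k\in B}$. Together with (S.4), this gives
$$
\|e'_{jB}\|\le C(\|\Delta\|+\eta^{10})(|B|+\ell)^{1/2}+CH(N\ell/n')^{1/2}\ell^{1/2},
$$
simultaneously for all such $j$ and $B$, outside a negligible event. Since $H(N\ell/n')^{1/2}\le C(1+\|\Delta\|)\eta^{10}$, (S.3) follows. ∎

**Lemma 2.** *Outside a negligible event, the final initial fit of Section 2.2 satisfies the conditions of Lemma 1, and $\|\Delta\|^2\le Cn^{-\delta/2}$.*

*Proof.* The variable $\tilde a-a$ is sub-Gaussian with variance proxy $Cs\log^3n/n$. Thus, $(\tilde a-a)^2\le Cs\log^5n/n$ outside a negligible event, and the starting fit has $\|\Delta\|^2\le Cn$.

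Consider one update, conditionally on the earlier batches. Let $\tau_B=\{\hat V(|B|+\ell)/n'\}^{1/2}\log^2n$ be the threshold. By Lemma 1 and (T1), outside a negligible event,
$$
\|y_{jB}-\theta_{jB}\|\le C\{V(|B|+\ell)/n'\}^{1/2}\log n\le\tau_B/2\qquad\text{for all }j,B.
$$
After thresholding, the error in each block is therefore at most $C\min(\|\theta_{jB}\|,\tau_B)$. In particular, components outside $S$ remain zero. The projection cannot increase the error, because its target set is convex and contains $(\theta_{jk})_{k\le N}$.

Use the bound $\tau_B$ for blocks that begin at or before $m$. Use (S.1) for the other blocks, and (S.2) for $k>N$. Including the intercept, the new error satisfies
$$
\|\Delta_{\rm new}\|^2\le CV\,\frac{s(m+\ell)\log^9n}{n}\le n^{-\delta/2}(\sigma^2+\|\Delta\|^2).
$$
Iterating $\lceil\log n\rceil$ times proves the lemma. ∎

Put $\nu_1^2=\sigma^2/n_1$, so that $\nu\le\nu_1=\nu\{1+o(1)\}$. By the two lemmas, the main batch satisfies, outside a negligible event,
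$$
\begin{gathered}
\|y_{jB}-\theta_{jB}-\nu_1z_{jB}\|\le C\nu_1\eta^{10}\big(|B|+\ell\,1\{j\notin S\}\big)^{1/2},\\
\hat\nu^2=\nu_1^2\{1+\eta+O(\eta^{10})\}.
\end{gathered} \tag{S.5}
$$
In model (2.3), (S.5) holds trivially with $\nu_1=\nu$.

### S3. Proof of Theorem 2

We work outside negligible events. All error terms are uniform in $j$ and $f$.

**Step 1: null components.** For an integer $q\ge1$, let $J_q(t)=q\,h\{(t^2/q-1)_+\}$, for $t\ge0$. This function vanishes for $t\le\sqrt q$. Beyond that point, $J_q'(t)=t-q/t$ and $1\le J_q''\le2$. Hence, $J_q'\le2(t-\sqrt q)\le(8J_q)^{1/2}$, and $J_q^{1/2}$ is $\sqrt2$-Lipschitz.

For $z\sim N(0,I_q)$, Chernoff's bound is $\Pr(\|z\|\ge t)\le\exp\{-J_q(t)\}$. Thus, $J_q(\|z\|)$ is stochastically smaller than a standard exponential variable. The sum $T_j^0=\sum_BJ_{|B|}(\|z_{jB}\|)$ has $O(\log^2n)$ independent terms, so
$$
\Pr\{(1-\eta/4)T_j^0>\ell\}\le(4/\eta)^{C\log^2n}e^{-\ell}.
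$$
Since $\ell=\log d+\log^3n$, the union of these events over $j\le d$ is negligible.

For $j\notin S$, (S.5) gives
$$
\frac{\|y_{jB}\|}{\hat\nu}
\le\frac{\|z_{jB}\|+C\eta^{10}|B|^{1/2}}{1+\eta/3}+C\eta^{10}\ell^{1/2}
\le\max(\|z_{jB}\|,|B|^{1/2})+C\eta^{10}\ell^{1/2}.
$$
Now, $T_j=\sum_BJ_{|B|}(\|y_{jB}\|/\hat\nu)$. The Lipschitz property and Minkowski's inequality yield
$$
T_j^{1/2}\le(T_j^0)^{1/2}+C\eta^9\ell^{1/2}\le\{(1+\eta)\ell\}^{1/2}.
$$
This proves (i).

**Step 2: blocks of a nonzero component.** Fix $j\in S$, and omit it from the notation. Let $g_B=y_B-\theta_B$ and $v_B=\|\theta_B\|^2/(|B|\nu_1^2)$. Since $|B|\ge\log^8n$, (T1) and (S.5) give, simultaneously over $j\in S$ and $B$,
$$
\|g_B\|^2=|B|\nu_1^2\{1+O(\eta^3)\},\qquad
|\langle g_B,\theta_B\rangle|\le C\eta^3|B|\nu_1^2v_B^{1/2}. \tag{S.6}
$$
Consequently, $\|y_B\|^2/(|B|\hat\nu^2)=(1+v_B)/(1+\eta_B)$ for some $\eta_B\in[\eta/2,2\eta]$. It follows that
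$$
\hat v_B\le v_B,\qquad 1+v_B\le(1+2\eta)(1+\hat v_B). \tag{S.7}
$$

Define step functions by $v(u)=v_B$ and $\hat v(u)=\hat v_B$ when $\lceil mu\rceil\in B$, and set both to zero for $mu>N$. Call a block *early* if $\min B\le1+\log^{10}n$, and *late* otherwise. Early blocks occupy $O(\log^{10}n)$ indices. Late blocks satisfy $\max B\le(1+\eta)\min B$, so (S.1) gives
$$
\int_{\rm late}u^{2\rho}v(u)\,du\le(1+\eta)^{2\rho}. \tag{S.8}
$$

**Step 3: selected components.** Let $c_B=\hat v_B/(1+\hat v_B)$. By (S.7), $c_B\le v_B/(1+v_B)$ and $1-c_B\le(1+2\eta)/(1+v_B)$. Hence, (S.6) gives
$$
\|c_By_B-\theta_B\|^2
\le(1+C\eta^3)|B|\nu_1^2\{(1-c_B)^2v_B+c_B^2\}
\le(1+C\eta)|B|\nu_1^2\frac{v_B}{1+v_B}.
$$
The early blocks contribute $o(r_n)$. By (S.8), the late part of $v$, divided by $(1+\eta)^{2\rho}$, belongs to $\mathcal W$. The late blocks therefore contribute at most $\{1+o(1)\}r_nP$. The tail (S.2) is $o\{r_n(1+x_n)\}$. This proves (ii), apart from the safeguard.

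**Step 4: missed components.** If $j\in S\setminus\hat S$, then $m\int h(\hat v)=T_j\le(1+\eta)\ell$. Since $\hat v_B\le4h(\hat v_B)+1$, the sum of $|B|\hat v_B$ over early blocks is at most $Cn^{1-\delta}$. These blocks contribute at most
$$
C(\log n)^{20\rho}n^{1-\delta}/m^{2\rho+1}=o(1)
$$
to $\int u^{2\rho}\hat v$. Together with (S.7) and (S.8), this gives $\int u^{2\rho}\hat v\le1+o(1)$. Therefore,
$$
\int\hat v\le\{1+o(1)\}D\{(1+\eta)\ell/m\}\le D(x_n)+o(1+x_n).
$$
The last inequality uses Proposition 1(iii) and $\ell/m=x_n+o(1)$.

Let $M=m\eta^{-1/2}$. Apply (S.7) to the blocks that begin at or before $M$, and apply (S.1) and (S.2) to the remaining coefficients. We obtain
$$
\|f_j\|^2\le\nu_1^2\left\{(1+2\eta)m\int\hat v+4\eta M\right\}+\nu^2m\eta^\rho+o(\ell/n).
$$
This proves (iii).

**Step 5: risk.** We have $\max\{P,D(x_n)\}\asymp1+x_n$. Thus, (i)–(iii) give $L(\hat f,f)\le\{1+o(1)\}R_n$. Since $\sum_j\|f_j\|^2\le Cs$, the safeguard is inactive on this event. The complementary event is negligible, so its probability is at most $\exp(-\log^2n)$. On it, the safeguard bounds the loss by $Cn^2$. The bound on the expected loss follows. ∎

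### S4. Proofs of Theorem 1 and Corollary 1

By Theorem 2, it suffices to prove the lower bound in probability. Passing to subsequences, assume that $x_n\to x\in[0,\infty]$. Set $a=0$. We treat model (2.1). In model (2.3), the matrix $G$ below is the identity.

Call $v\ge0$ *regular* if it is bounded, continuous, and supported in some interval $[0,t]$, and if $\int u^{2\rho}v<1$. Let $\Pi_v$ be the prior under which the coefficients $\theta_k$ of one component are independent $N\{0,\nu^2v(k/m)\}$ variables. Apply Bernstein's inequality to weighted sums of their squares. For each $c>0$, there is $c'>0$ such that, with probability at least $1-e^{-c'm}$,
$$
\theta\text{ satisfies (S.1)}\qquad\text{and}\qquad\|\theta\|^2\ge r_n\left(\int v-c\right). \tag{S.9}
$$
Since $s\le n$, this holds for $s$ independent draws simultaneously, with probability tending to one.

Let $W=\mathrm{diag}\{v(k/m):k\le tm\}$. Let $G$ be the empirical Gram matrix of the corresponding basis functions at one covariate. By (T3), $\|G-I\|=o_p(1)$.

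**The smoothing bound.** Fix $S$ with $|S|=s$, and draw its components independently from $\Pi_v$. Consider one $j\in S$, and reveal all other components to the estimator. The posterior law of $\theta_j$ is Gaussian, with covariance
$$
\nu^2W^{1/2}(I+W^{1/2}GW^{1/2})^{-1}W^{1/2}.
$$
This matrix has trace $r_n\{\int v/(1+v)+o_p(1)\}$ and norm $O(\nu^2)$. By (T4) and Chebyshev's inequality,
$$
\|\hat f_j-f_j\|^2\ge r_n\left(\int\frac v{1+v}-c\right)
$$
with probability tending to one, uniformly over estimators and $j\in S$. By Markov's inequality, the proportion of $j\in S$ for which this fails is $o_p(1)$. The regular functions $(1-c)\min(v_P,A)$ bring the integral arbitrarily close to $P$ as $c\to0$ and $A\to\infty$. In view of (S.9), this gives the lower bound $sr_nP$. If $x=0$, the proof is complete.

**The detection bound.** Suppose that $x>0$, and fix $c\in(0,1)$. We construct a prior $\Pi$ for one component. Let $\Lambda$ be the likelihood ratio, integrated over $\Pi$, for the presence of this component at a given covariate against its absence. We claim that, when the component is present, with probability tending to one,
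$$
\theta\text{ satisfies (S.1)},\qquad
\|\theta\|^2\ge(1-2c)r_nD(x_n),\qquad
\Lambda\le d^{1-c/2}. \tag{S.10}
$$

If $x<\infty$, choose $b$ with $x(b)=x$, and take $\Pi=\Pi_v$ with $v=(1-c)v_b$. Then $\int v=(1-c)D(x)$ and, by convexity, $\int h(v)\le(1-c)x$. The first two claims follow from (S.9). Given the covariates, $\log\Lambda$ has the law of
$$
\frac12\sum_k\{\omega_kg_k^2-\log(1+\omega_k)\},
$$
where the $g_k$ are independent standard normal variables and the $\omega_k$ are the eigenvalues of $W^{1/2}GW^{1/2}$. These eigenvalues equal the ordered diagonal entries of $W$ up to factors $1+o_p(1)$, uniformly in $k$. The conditional mean is thus $m\{\int h(v)+o_p(1)\}$, and the conditional variance is $O_p(m)$. This proves (S.10).

If $x=\infty$, let $\Pi$ be the point mass at $\nu\{2(1-c)\log d\}^{1/2}\psi_1$. It satisfies (S.1), because $\log d=o(n)$, and its norm is as required, because $D(x_n)\sim2x_n$. Given the covariates, $\log\Lambda$ is normal with mean $\{1-c+o_p(1)\}\log d$ and variance twice the mean. Again, (S.10) holds.

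Now form $s$ disjoint groups of $d'=\lfloor d/s\rfloor$ indices. We have $d'=d^{1-o(1)}$, because $\log s=o(m)$ and $x>0$. Independently in each group, place one draw from $\Pi$ at a uniformly chosen index.

Consider one group, with chosen index $J$, and reveal the components in all other groups. Let $\Pr_j$ be the law of the enlarged data given $J=j$. Let $\Pr_0$ be their law when the group contains no signal. For fixed $K$ and any data-dependent list $\mathcal L$ of at most $K$ indices, (S.10) gives
$$
\Pr(J\in\mathcal L)=\frac1{d'}\sum_j\Pr\nolimits_j(j\in\mathcal L)
\le o(1)+\frac{d^{1-c/2}}{d'}\sum_j\Pr\nolimits_0(j\in\mathcal L)
\le o(1)+\frac{Kd^{1-c/2}}{d'}\to0. \tag{S.11}
$$

Take $\mathcal L$ to consist of the $K$ indices in the group with the largest $\|\hat f_j\|$. If $J\notin\mathcal L$, the loss within the group is at least
$$
(\|f_J\|-\|\hat f_J\|)^2+K\|\hat f_J\|^2\ge\frac K{K+1}\|f_J\|^2 .
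$$
By Markov's inequality, all but a proportion $o_p(1)$ of the groups incur a loss of at least $K(1-2c)r_nD(x_n)/(K+1)$. The joint prior gives $\mathcal F$ probability tending to one. Since $c$ and $K$ are arbitrary, we obtain the lower bound $sr_nD(x_n)$. This proves Theorem 1. ∎

*Proof of Corollary 1.* When $S$ is known, the other covariates carry no information. Theorem 1 with $d=s$ then gives the risk $\{1+o(1)\}sr_nP$. Parts (i) and (ii) now follow from Proposition 1(iii).

The case $\beta>1$ of (iii) follows from Theorem 2(i) and (iii). For $\beta<1$, use the detection prior with $1-2c>\beta$. By (S.9), or directly when $x=\infty$, it gives $\mathcal F_\beta$ probability tending to one. Exact selection identifies $J$ in the first group. By (S.11) with $K=1$, this has probability tending to zero. ∎

### S5. Proof of Theorem 3

Rescale so that $\nu=1$. Adding the optimality conditions of (3.2) at two data arrays $y$ and $y'$ gives
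$$
\|\hat\theta(y)-\hat\theta(y')\|^2\le\langle\hat\theta(y)-\hat\theta(y'),\,y-y'\rangle. \tag{S.12}
$$
We show that two Bayes rules, coupled suitably, violate this inequality.

Take disjoint sets $S$ and $S'$ of size $s$, and a nonzero regular $v$. Put $v_k=v(k/m)$. From one array $g$ of independent standard normal variables, define
$$
y_{jk}=\big(1+v_k1\{j\in S\}\big)^{1/2}g_{jk},\qquad
\bar\theta_{jk}=\frac{v_k\,g_{jk}}{(1+v_k)^{1/2}}\,1\{j\in S\}.
$$
Define $y'$ and $\bar\theta'$ in the same way from $S'$, using the same $g$. If the components in $S$ are drawn independently from $\Pi_v$, then the data have the law of $y$, and the posterior mean is $\bar\theta$. The Bayes risk of $\hat\theta$ under this prior is therefore
$$
\mathcal R_S=sm\left\{\int\frac v{1+v}+o(1)\right\}+\mathrm E\|\hat\theta(y)-\bar\theta\|^2. \tag{S.13}
$$
The same holds for $S'$.

Let $w=\bar\theta-\bar\theta'$, $z=y-y'$, and $e=\hat\theta(y)-\hat\theta(y')-w$. The arrays $w$ and $z$ have finite support. By (S.12),
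$$
0\le\langle w+e,\,z-w-e\rangle\le\langle w,z-w\rangle+\|e\|\,\|z-2w\|.
$$
Direct calculation gives
$$
\mathrm E\langle w,w-z\rangle=2sm\{\Gamma(v)+o(1)\},\qquad
\Gamma(v)=\int\frac{v}{(1+v)^{1/2}}\left\{1-\frac1{(1+v)^{1/2}}\right\}.
$$
Coordinatewise, $|z-2w|\le2|w|$, so $\mathrm E\|z-2w\|^2\le8sm\{\int v+o(1)\}$. By the Cauchy–Schwarz inequality,
$$
\mathrm E\|e\|^2\ge sm\left\{\frac{\Gamma(v)^2}{2\int v}+o(1)\right\}.
$$
Since $\|e\|^2\le2\|\hat\theta(y)-\bar\theta\|^2+2\|\hat\theta(y')-\bar\theta'\|^2$, (S.13) yields
$$
\max(\mathcal R_S,\mathcal R_{S'})\ge sm\left\{\int\frac v{1+v}+\frac{\Gamma(v)^2}{8\int v}+o(1)\right\}, \tag{S.14}
$$
uniformly over convex estimators.

Evaluate the expression in braces at $v=\min(v_P,A)$, for $A\ge1$. The set $\{v_P>A\}$ has length at most $t_PA^{-1/\rho}$, so the first term is at least $P-t_PA^{-1-1/\rho}$. The integrand of $\Gamma$ is increasing in $v$, and $\int v\le t_PA$. The second term is thus at least $\Gamma\{\min(v_P,1)\}^2/(8t_PA)$. For a sufficiently large fixed $A$, the sum strictly exceeds $P$. Multiplying $v$ by a constant slightly below one makes it regular and preserves this strict inequality. Hence, for some $\gamma=\gamma(\rho)>0$,
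$$
\max(\mathcal R_S,\mathcal R_{S'})\ge(1+2\gamma)smP .
$$

For a single convex estimator, relabel so that $\mathcal R_S$ is the larger risk. For a symmetric estimator, the two risks are equal, so the same $S$ works for the whole family.

By (S.12), $\hat\theta$ is $1$-Lipschitz in the data. Thus, $\|\hat\theta-\theta\|$ is a $(1+2\sqrt A)$-Lipschitz function of finitely many standard normal variables, which generate the prior draw and the projection of the noise onto $\mathcal V$. By (T1), for some $c'>0$,
$$
\Pr\{\|\hat\theta-\theta\|^2<(1+\gamma)smP\}\le2e^{-c'sm}.
$$
A union bound covers every member of the family, and hence any data-dependent choice from it. By (S.9), the prior gives $\mathcal F$ probability tending to one. ∎

### S6. Proof of Theorem 4

Let $n_0=\lfloor n/\log n\rfloor$. Under Assumption C, the sample mean and the first $d$ sample eigenvalues and eigenfunctions have errors $O_p(n_0^{-1/2})$ (Horváth and Kokoszka (2012, Chapter 2)). Condition on the first $n_0$ curves, in the event that all these errors are at most $\tau=(\log n)^{3/4}n^{-1/2}$. This event has probability tending to one and does not involve $f$.

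For a new curve, let $U$ and $\hat U$ be the vectors of true and estimated standardized scores. They are jointly Gaussian, with $U\sim N(0,I_d)$ and $\mathrm E\|\hat U-U\|^2\le C\tau^2$. Here, constants may also depend on $d$ and the law of $X$. The mean and covariance of $\hat U$ are within $C\tau$ of $0$ and $I_d$. The Kullback–Leibler divergence of its law from $N(0,I_d)$ is therefore at most $C\tau^2$.

Let $F_j=f_j\circ\Phi$ and $U_{jt}=U_j+t(\hat U_j-U_j)$, for $0\le t\le1$. The densities of the $U_{jt}$ are uniformly bounded. By joint normality,
$$
\mathrm E\{(\hat U_j-U_j)^2\mid U_{jt}=u\}\le C\tau^2(1+u^2).
$$
Since $\rho\ge1$, $f_j$ is absolutely continuous with $\|f_j'\|^2\le Q$. Thus,
$$
\begin{aligned}
\mathrm E\{F_j(\hat U_j)-F_j(U_j)\}^2
&\le\int_0^1\mathrm E\{F_j'(U_{jt})^2(\hat U_j-U_j)^2\}\,dt\\
&\le C\tau^2\int f_j'\{\Phi(u)\}^2\Phi'(u)^2(1+u^2)\,du\le C\tau^2 .
\end{aligned}
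$$

By the chain rule and the convexity of divergence, the divergence of the law of $(\hat\zeta,Y)$ from that of $(\zeta,Y)$ is at most
$$
C\tau^2+\frac1{2\sigma^2}\mathrm E\Big[\sum_j\{F_j(\hat U_j)-F_j(U_j)\}\Big]^2\le C\tau^2 .
$$
For the $n-n_0$ remaining observations, the total divergence is at most $C\log^{3/2}n$.

Let $E$ be the set of samples on which one of the conclusions (i)–(iii) of Theorem 2 fails. With the true scores, $E$ has probability at most $\exp\{-\log^2(n-n_0)\}$. For any two laws $\mathbb P$ and $\mathbb Q$, data processing gives
$$
\mathbb P(E)\log\{1/\mathbb Q(E)\}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2 .
$$
With the estimated scores, $E$ therefore has probability $O\{(\log n)^{-1/2}\}$, uniformly over $\mathcal F$. Since $x_n\to0$ and $n-n_0\sim n$, the upper bound and the selection statement follow.

If the law of $X$ is known, the true scores can be computed. The part of each curve orthogonal to $\phi_1,\ldots,\phi_d$ is independent of $(\zeta_i,Y_i)$, and its law does not involve $f$. The lower bound of Theorem 1 therefore applies. ∎
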